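# Time-Shifted Gelfand-Pinsker Coding for Many Receivers, Common Messages, and Gaussian Vector Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-shifted alternating Gelfand-Pinsker encoding is known to achieve Marton's two-auxiliary region for two-receiver broadcast channels (BCs). This result is extended to discrete memoryless BCs with any number of receivers and refined to second order. For a fixed distribution, positive rates, and large block length $n$, the back-off from any point of the region is at most a dispersion term plus $O(\log n)$ nats per block. Each message has one codeword, and all blocks use the same codebooks. Such codes also achieve Marton's full two-receiver region, with a common message and three auxiliaries, without rate-splitting. They further achieve the private-message capacity region of Gaussian vector BCs under a total power constraint without time-sharing. For private messages over discrete BCs, a polar implementation with chaining and shared randomness needs no interleaver.

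## I. Introduction

A broadcast channel (BC) describes one transmitter that serves several receivers, as a base station does. Marton's scheme [2] correlates the receivers' codewords by searching several codebooks at once. Its region can be smaller than the capacity region [6], [7], but the two agree for deterministic and Gaussian vector BCs, among others [5]. The joint search is usually replaced by a chain of Gelfand-Pinsker (GP) encoders [3], as in the polar codes of [12], [13]. Such a chain reaches the corner points of the region.

Several methods reach the remaining points with single-user operations. For multi-access channels, the paper [9] splits the users, the paper [10] varies the decoding order within a codeword, and the paper [8] offsets the users' blocks. For BCs, Ganguly and Wang [11] achieve the $K$-receiver private-message region with staggered message scheduling, successive GP coding, and sliding-window decoding. The closest work is by Runge and Kramer [1], who introduce time-shifted alternating (TSA) encoding. Their main theorem states that TSA encoding achieves Marton's region for two receivers and two auxiliaries. Their polar coding theorem uses a random interleaver.

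This paper strengthens these results in four ways.

1. Theorem 1 treats any number of receivers of a discrete memoryless BC. Each codeword is contiguous, is produced by one encoder call, and is decoded from its own $n$ outputs. Achievability with single-user encoders was known from [11]. We show that shifts alone suffice, and that the loss beyond a dispersion term is $O(\log n)$, uniformly over the region for message sets of size at least $n^6$.
2. Theorem 2 achieves Marton's full two-receiver region, including the common auxiliary and a common message. The usual proof for this region needs rate-splitting, superposition, and joint encoding. We use three successive encoders and split no message.
3. Theorem 3 treats Gaussian vector BCs with private messages and a total power constraint. Their capacity region is usually described as a convex hull over dirty-paper encoding orders. We show that every point maximizing a positively weighted sum rate lies in Marton's region for a single Gaussian distribution. TSA codes thus approach every capacity point with one fixed precoder.
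4. Theorem 4 removes the interleaver from the polar construction, for any number of private messages. It uses chaining and shared randomness.

Section II fixes notation and recalls Marton's regions. Section III analyzes random codes, Section IV treats Gaussian channels, and Section V treats polar codes. Section VI lists open problems.

## II. Preliminaries

### A. Notation

Logarithms are natural and $[K]=\{1,\dots,K\}$. Entropy, differential entropy, and mutual information are written $\mathbb H$, $h$, and $\mathbb I$. The inverse of the standard Gaussian tail function is $Q^{-1}$. For $\mathcal S\subseteq[K]$, let $U_{\mathcal S}=(U_k)_{k\in\mathcal S}$ and $R(\mathcal S)=\sum_{k\in\mathcal S}R_k$. We write $\underline U=U_{[K]}$, with alphabet $\underline{\mathcal U}$, and

$$\Gamma(\mathcal S)=D\Big(P_{U_{\mathcal S}}\Big\|\prod_{k\in\mathcal S}P_{U_k}\Big).$$

Alphabets are finite except in Section IV. For finite alphabets, $\Gamma(\mathcal S)=\sum_{k\in\mathcal S}\mathbb H(U_k)-\mathbb H(U_{\mathcal S})$.

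### B. Broadcast Channels

Consider a memoryless BC with input $X$ and finitely many outputs $Y_r$. There are $K$ messages. Receiver $r$ wants message $\kappa(r)$, and every message is wanted by some receiver. The messages are *private* if $\kappa(r)=r$ for all $r$.

Fix $P_{\underline UX}$, and let the outputs depend on $\underline U$ only through $X$. Consider the tuples $R\ge0$ with

$$R(\mathcal S)\le\sum_{k\in\mathcal S}\ \min_{r:\kappa(r)=k}\mathbb I(U_k;Y_r)-\Gamma(\mathcal S),\qquad \mathcal S\subseteq[K].\tag{1}$$

For private messages this is Marton's $K$-receiver region [5, Sec. 8.6]. The case $K=2$ is the region studied in [1].

For two receivers that also want a common message of rate $R_0$, *Marton's full region* [2], [4], [18] is the union over $P_{WUVX}$ of the nonnegative triples with

$$\begin{aligned}R_0&\le I_0,\\ R_0+R_1&\le\mathbb I(W,U;Y_1),\\ R_0+R_2&\le\mathbb I(W,V;Y_2),\\ R_0+R_1+R_2&\le I_0+I_1+I_2-I_{12}.\end{aligned}\tag{2}$$

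Here $I_0=\min_k\mathbb I(W;Y_k)$, $I_1=\mathbb I(U;Y_1|W)$, $I_2=\mathbb I(V;Y_2|W)$, and $I_{12}=\mathbb I(U;V|W)$.

### C. Achievability via GP Coding

Encoding private messages in the order $1,\dots,K$ gives the corner point

$$R_k^{\mathrm{GP}}=\mathbb H(U_k|U_{[k-1]})-\mathbb H(U_k|Y_k).\tag{3}$$

Since conditioning reduces entropy, this tuple satisfies the inequalities (1). Receivers with a negative entry can be dropped, so the positive part of (3) is achievable.

## III. TSA Encoding with Random Codes

### A. Choosing the Shifts

Each $k\in[K]$ has a *stream* of symbols $u_{k,t}$, $t\in\mathbb Z$, and an integer shift $d_k\ge0$. Block $(j,k)$ occupies the times

$$\mathcal B_{j,k}=\{d_k+jn,\dots,d_k+jn+n-1\}.$$

Time $t$ thus lies in block $j_k(t)=\lfloor(t-d_k)/n\rfloor$ of stream $k$.

Encoding proceeds in rounds $j=0,1,\dots$. Round $j$ encodes the blocks $(j,1),\dots,(j,K)$ in this order, whatever their starting times. Blocks with $j<0$ hold filler symbols. The streams whose symbol at time $t$ is written before that of stream $k$ are

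$$\mathcal A_k(t)=\{i:(j_i(t),i)<(j_k(t),k)\},$$

where the order is lexicographic. This set has period $n$ in $t$. The *state* of block $(j,k)$ consists of the symbols $u_{i,t}$ with $t\in\mathcal B_{j,k}$ and $i\in\mathcal A_k(t)$.

A *TSA code* has one encoder per stream, the same in all rounds. Encoder $k$ maps a message in $[M_k]$ and a state to an entire block. The input $x_t$, $t\ge0$, is drawn from $P_{X|\underline U}(\cdot|\underline u_t)$, which is a deterministic map if $X=g(\underline U)$. All messages are independent and uniform.

A tuple $R$ is *TSA-achievable* if, for every $\delta>0$, some TSA code has rates $\frac1n\log M_k\ge R_k-\delta$ and error probability at most $\delta$ in every block after the first $2K$ rounds. Streams of rate zero may be omitted.

The entropy available to stream $k$ in one block is

$$D_k(d)=\sum_{t=0}^{n-1}\mathbb H\big(U_k\,\big|\,U_{\mathcal A_k(t)}\big).$$

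The following lemma finds suitable shifts by a procedure in the style of an ascending auction [19].

**Lemma 1.** *Let $\Delta=\max_k\mathbb H(U_k)$, and suppose $a\in\mathbb R^K$ satisfies*

$$\sum_{k\in\mathcal S}(a_k+\Delta)\le n\,\mathbb H(U_{\mathcal S}),\qquad\mathcal S\subseteq[K].\tag{4}$$

*Start with $d=0$. While some $k$ has $D_k(d)<a_k$, increase one such $d_k$ by one. This procedure stops with $0\le d_k\le(K-1)n$ and $D_k(d)\ge a_k$ for all $k$.*

*Proof.* Increasing $d_k$ by one lowers $j_k(t)$ at one time per period and changes no other block index. Hence $D_k$ grows by at most $\Delta$. For $i\ne k$, the sets $\mathcal A_i(t)$ can only gain the element $k$, so $D_i$ does not grow. Throughout the procedure we therefore have

$$d_k>0\ \Longrightarrow\ D_k(d)<a_k+\Delta.\tag{5}$$

Suppose a nonempty set $\mathcal S$ has $d_k>0$ and $\mathcal A_k(t)\subseteq\mathcal S$ for all $k\in\mathcal S$ and all $t$. The chain rule gives $\sum_{k\in\mathcal S}D_k(d)=n\mathbb H(U_{\mathcal S})$, which contradicts (4) and (5). So no such set exists.

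Taking $\mathcal S=[K]$ shows that $\min_kd_k=0$ at every step. Next, $d_i\ge d_k+n$ implies $j_i(t)<j_k(t)$ for all $t$. If two consecutive sorted shifts differed by $n$ or more, the streams above this gap would form a forbidden set $\mathcal S$. Thus all shifts stay in $[0,(K-1)n]$, and the procedure stops. ∎

The scheme in [1] encodes blocks in the order of their starting times. This rule is too restrictive for $K=3$. For example, let $X$ consist of three independent uniform bits, and let $U_k=Y_k$ consist of the two bits other than bit $k$. The shifts $d=(0,0.4n,0.2n)$ give the following schedule.

| Times | Order | Conditional entropies in bits |
|---|---|---|
| $[0,0.2n)$ | $2,3,1$ | $(0,2,1)$ |
| $[0.2n,0.4n)$ | $2,1,3$ | $(1,2,0)$ |
| $[0.4n,n)$ | $1,2,3$ | $(2,1,0)$ |

The average is $(1.4,1.4,0.2)$. Encoding by starting times uses only the three rotations of one order. An average of $0.2$ for stream 3 then puts weight at least $0.8$ on the one rotation in which stream 3 is last. Another stream gets at least $1.6$ of the $3$ available bits, so the point above is missed.

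### B. Coding Theorem

For receiver $r$ and $k=\kappa(r)$, define

$$\imath_r(u;y)=\log\frac{P_{Y_r|U_k}(y|u)}{P_{Y_r}(y)},\qquad \sigma_r^2=\mathbb E\big[\operatorname{Var}\big(\imath_r(U_k;Y_r)\,\big|\,\underline U\big)\big].$$

For target error probabilities $\epsilon_r$, let

$$C_k(n)=\min_{r:\kappa(r)=k}\Big\{n\,\mathbb I(U_k;Y_r)-\sqrt n\,\sigma_rQ^{-1}(\epsilon_r)\Big\}.$$

**Theorem 1.** *Fix a discrete memoryless BC, a distribution $P_{\underline UX}$, and $\epsilon_r\in(0,1)$. There are constants $c$ and $n_0$ with the following property. Let $n\ge n_0$, and let the integers $M_k\ge n^6$ satisfy*

$$\sum_{k\in\mathcal S}\log M_k\le\sum_{k\in\mathcal S}C_k(n)-n\Gamma(\mathcal S)-c\log n\tag{6}$$

*for all nonempty $\mathcal S\subseteq[K]$. Then there is a TSA code with shifts at most $(K-1)n$ such that, for every $j\ge K-1$, receiver $r$ recovers the message and the codeword of block $(j,\kappa(r))$ from its $n$ outputs in that block with error probability at most $\epsilon_r$.*

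*Proof.* Throughout, $n$ is large, and constants do not depend on the shifts or on the $M_k$. As in [14], we use constant-composition codewords.

*Types.* The block boundaries of all streams cut the time axis into *segments*. Each block consists of at most $K$ segments, and $\mathcal A_k(t)$ is constant on each segment. For every length $\ell$, fix a type $P_\ell$ with denominator $\ell$ such that

$$|\ell P_\ell(\underline u)-\ell P_{\underline U}(\underline u)|<1\quad\text{for all }\underline u.$$

Its support lies in that of $P_{\underline U}$. A partly written array of symbols is *valid* if, on each segment of length $\ell$, the joint type of the streams written so far is the corresponding marginal of $P_\ell$. Choose valid filler symbols.

Let $\mathcal T_k$ be the set of words for a block of stream $k$ that have the prescribed marginal type on each segment. For a valid state $s$, let $\mathcal T_k(s)\subseteq\mathcal T_k$ be the set of words that keep the array valid. This set is a product of conditional type classes, and its size is positive and independent of $s$. The standard bounds on the size of a type class give

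$$\log\frac{|\mathcal T_k(s)|}{|\mathcal T_k|}\ge D_k(d)-n\mathbb H(U_k)-c_1\log n.\tag{7}$$

The *reference distribution* $P_{\rm ref}$ is the uniform distribution on the valid arrays of all $K$ streams over the times of a given block. The type class of $P_\ell$ has $P_{\underline U}^\ell$-probability at least $(\ell+1)^{-|\underline{\mathcal U}|}e^{-\ell D(P_\ell\|P_{\underline U})}$. Bounding the divergence by the $\chi^2$-divergence gives $\ell D(P_\ell\|P_{\underline U})=O(1)$. Hence

$$P_{\rm ref}\le n^{c_2}P_{\underline U}^n\quad\text{pointwise}.\tag{8}$$

Also, for a fixed real function $f$, every valid array on a block $\mathcal B$ satisfies

$$\sum_{t\in\mathcal B}f(\underline u_t)=n\,\mathbb E[f(\underline U)]+O(1).\tag{9}$$

*Code Construction.* Set $c_3=c_1+c_2+5$, $c=K(c_3+1)$, and

$$a_k=\log M_k+n\mathbb H(U_k)-C_k(n)+c_3\log n.$$

Then (6) implies (4). Take the shifts from Lemma 1, and let

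$$L_k=\big\lceil n^{c_1+2}\exp\big(n\mathbb H(U_k)-D_k(d)\big)\big\rceil.$$

Since $a_k\le D_k(d)\le n\mathbb H(U_k)$, we have

$$\log(M_kL_k)\le C_k(n)-(c_2+2)\log n.\tag{10}$$

For each $k$ and $m\in[M_k]$, draw a *bin* of words $w_k(m,1),w_k(m,2),\dots$, all independent and uniform on $\mathcal T_k$. The final code keeps only the first $L_k$ words of each bin. The other words serve the analysis.

*Encoding.* Given message $m$ and state $s$, encoder $k$ outputs the first word of bin $m$ that lies in $\mathcal T_k(s)$. Call the codebooks *covering* if this word is among the first $L_k$ for all $k$, all $m$, and all valid $s$. By (7), one triple $(k,m,s)$ violates this condition with probability at most $e^{-n^2}$. There are $e^{O(n)}$ triples, so the codebooks are covering with probability tending to one.

*Decoding.* Fix $r$ and let $k=\kappa(r)$. A word $w$ *passes* if its metric $\sum_t\imath_r(w_t;y_{r,t})$ over the block exceeds

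$$\gamma_r=n\,\mathbb I(U_k;Y_r)-\sqrt n\,\sigma_rQ^{-1}(\epsilon_r)-\log n.$$

The decoder looks for a unique index $(m,l)\in[M_k]\times[L_k]$ whose word passes. We say that decoding *fails* if the sent word does not pass, or if the word of some index in $[M_k]\times[L_k]$ other than the sent index passes. With covering codebooks, the decoder is correct unless decoding fails.

*Analysis.* The codebooks are reused, so the states depend on them. We handle this dependence by bounding the failure probability for every possible past.

*Step 1: the reference distribution.* Suppose the array on $\mathcal B_{j,k}$ has distribution $P_{\rm ref}$. Given the array, the metric of the sent word is a sum of $n$ independent bounded terms. By (9), its mean is $n\mathbb I(U_k;Y_r)+O(1)$ and its variance is $n\sigma_r^2+O(1)$.

If $\sigma_r>0$, the Berry-Esseen theorem shows that the sent word does not pass with probability $\epsilon_r-\Theta(n^{-1/2}\log n)$. If $\sigma_r=0$, the metric equals its mean and the word passes. In both cases

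$$\Pr[\text{the sent word does not pass}]\le\epsilon_r-n^{-1/2}.\tag{11}$$

For a fixed $w\in\mathcal T_k$, the exponential of its metric has mean one under $P_{Y_r}^n$. Markov's inequality, (8), and (10) give

$$\Pr[w\text{ passes}]\le\rho:=n^{c_2}e^{-\gamma_r},\qquad M_kL_k\rho\le\frac1n.\tag{12}$$

*Step 2: one trial.* Let $j\ge K-1$. All symbols at the times $\mathcal B_{j,k}$ are written in the $2K-1$ rounds $j-K+1,\dots,j+K-1$. A *history* $\omega$ is a valid assignment of those symbols from earlier rounds that occur in the states of these rounds. Up to a time translation, there are at most $|\underline{\mathcal U}|^{Kn}$ histories.

A *trial* starts from $\omega$, draws the messages of the $2K-1$ rounds, encodes them, and transmits and decodes block $(j,k)$. Let $F_r(\omega)$ be the probability that a trial fails, given the codebooks. It does not depend on $j$. The messages of these rounds are independent of the history, so it suffices to find covering codebooks with $F_r(\omega)\le\epsilon_r$ for all $r$ and $\omega$.

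Fix $\omega$, and fix messages that are distinct within each stream. The trial then uses each bin at most once. We claim the following, where probabilities are over these bins and the channel.

- (i) The array on $\mathcal B_{j,k}$ has distribution $P_{\rm ref}$.
- (ii) For each index $(m,l)$ in a bin of stream $k$ used by the trial, the probability that it differs from the sent index and its word passes is at most $\rho$.

Given all earlier outputs, a call to encoder $i$ with state $s$ returns a uniform element of $\mathcal T_i(s)$. The size of this set does not depend on $s$. Hence the array $Z$ written by the trial is uniform on the valid extensions of $\omega$. These extensions form a product set over the segments, so different segments of $Z$ are independent. This proves (i).

The event $Z=z$ is an intersection of events, one for each used bin. Each says that the first word of the bin compatible with a given state is a given word. Thus the conditional distribution of a bin given $Z=z$ depends on $z$ only at the times of the block for which the bin is used.

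The other blocks of stream $k$ are disjoint from $\mathcal B_{j,k}$. Their bins are therefore independent of the array and the outputs on $\mathcal B_{j,k}$, and (ii) follows for them from (12).

For the bin $m$ of block $(j,k)$ itself, let $\Lambda$ be the position selected by the encoder. It is geometric and independent of $Z$. For $w\in\mathcal T_k$ and the state $s$ determined by $z$, we have

$$\Pr[\Lambda\ne l,\ w_k(m,l)=w\mid Z=z]=\frac{\Pr[\Lambda<l]+\mathbf 1\{w\notin\mathcal T_k(s)\}\Pr[\Lambda\ge l]}{|\mathcal T_k|}\le\frac1{|\mathcal T_k|}.$$

The outputs depend on the bins only through $Z$. Summing over $w$ and using (12) completes the proof of (ii).

*Step 3: many trials.* Run $N=n^4$ trials from $\omega$ with the same random codebooks, and with independent messages and channel randomness. A trial is *fresh* if, in each stream, its messages differ from each other and from those of all earlier trials. Given the earlier messages, a trial is not fresh with probability at most

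$$K(2K-1)^2N/n^6\le1/n.$$

Now condition on all messages. The fresh trials use disjoint sets of bins. If a fresh trial $i$ fails, one of the following events occurs.

- $\mathcal E_i^+$: a word with position at most $L_k$ passes, in a bin used by a later fresh trial.
- $\mathcal E_i^-$: the sent word does not pass, or the word of a wrong index with position at most $L_k$ passes, in a bin not used by a later fresh trial.

For trials that are not fresh, let both events be empty.

First reveal the bins that no fresh trial uses. Then reveal the bins and channel randomness of the fresh trials in increasing order. The event $\mathcal E_i^-$ is determined at step $i$. By (i), (ii), (11), and (12), its conditional probability given the previous steps is at most $\epsilon_r-n^{-1/2}+1/n$. If we instead reveal the fresh trials in decreasing order, then $\mathcal E_i^+$ is determined at step $i$ and has conditional probability at most $1/n$.

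We count three kinds of trials: those that are not fresh, those with $\mathcal E_i^-$, and those with $\mathcal E_i^+$. By the Azuma-Hoeffding inequality, each of the three fractions exceeds its probability bound by more than $1/n$ with probability at most $e^{-2N/n^2}$. The fraction $\Phi$ of failed trials therefore satisfies

$$\Pr\big[\Phi>\epsilon_r-n^{-1/2}+6/n\big]\le3e^{-2n^2}.$$

On the other hand, given the codebooks, $N\Phi$ is binomial with parameters $N$ and $F_r(\omega)$. If $F_r(\omega)>\epsilon_r$, then $\Phi>\epsilon_r-1/n$ with conditional probability at least $1/2$. For $n\ge49$ we conclude that

$$\Pr[F_r(\omega)>\epsilon_r]\le6e^{-2n^2}.$$

A union bound over the $e^{O(n)}$ pairs $(r,\omega)$ shows that the required covering codebooks exist. ∎

**Corollary 1.** *If $R\ge0$ satisfies (1) for all $\mathcal S\subseteq\{k:R_k>0\}$, then $R$ is TSA-achievable.*

*Proof.* Omit the streams with $R_k=0$ and absorb their auxiliaries into the random map to $X$. Apply Theorem 1 to the other streams with $\epsilon_r=\delta$ and $M_k=\lceil e^{n(R_k-\delta)}\rceil$, for small $\delta>0$ and large $n$. ∎

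For two private messages, Corollary 1 recovers [1, Thm. 1]. The dispersion terms in (6) are the same at every rate point, so leaving the corner points costs nothing of order $\sqrt n$. If $n$ channel uses are instead divided among separately decoded codes of lengths $\alpha_in$, the same analysis multiplies these terms by $\sum_i\sqrt{\alpha_i}$. This compares achievability bounds and is not a converse. Second-order bounds for two-receiver Marton coding with synchronous blocks are given in [15].

For a deterministic BC with $U_k=Y_k$, we have $\sigma_k=0$. On the Blackwell channel, for example, TSA codes come within $O((\log n)/n)$ of every capacity point with positive rates.

### C. Common Messages

We next use (1) to obtain (2). Binning nested variables in place of superposition is an idea from [16], and the paper [17] removes rate-splitting for interference channels. The additional point here is that the codewords can be chosen one at a time.

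**Theorem 2.** *For a two-receiver discrete memoryless BC, every triple in Marton's full region (2) is TSA-achievable with at most three streams, one for each message. Each receiver decodes a private block by successive single-user decoding from at most $2n$ consecutive outputs.*

*Proof.* If one receiver has zero capacity, at most one rate is positive and one stream suffices. Assume therefore that $c_0=\min_k\mathbb I(X;Y_k)$ is positive for uniform $X$.

*Reduction.* We first show that a triple in (2) satisfies, for a suitable distribution,

$$\begin{gathered}R_0\le I_0,\qquad R_0+R_1\le I_0+I_1,\qquad R_0+R_2\le I_0+I_2,\\ R_0+R_1+R_2\le I_0+I_1+I_2-I_{12}.\end{gathered}\tag{13}$$

We use the familiar device of moving part of $U$ into $W$; cf. [18]. By symmetry, suppose $\mathbb I(W;Y_1)\le\mathbb I(W;Y_2)$. Let $U'$ equal $U$ with probability $\lambda$ and an erasure symbol otherwise, with the erasure independent of all other variables. Put $W'=(W,U')$. Choose the largest $\lambda\in[0,1]$ for which $\mathbb I(W';Y_1)\le\mathbb I(W';Y_2)$, and evaluate (13) with $W'$ in place of $W$.

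The first bound is $\mathbb I(W';Y_1)\ge\mathbb I(W;Y_1)$, and the second is $\mathbb I(W,U;Y_1)$. The fourth is

$$\mathbb I(W,U;Y_1)+\mathbb H(V|W,U)-\mathbb H(V|W',Y_2),$$

which is at least the fourth bound in (2). If $\mathbb I(W';Y_1)=\mathbb I(W';Y_2)$, the third bound is $\mathbb I(W',V;Y_2)\ge\mathbb I(W,V;Y_2)$. Otherwise $\lambda=1$, the new $I_1$ and $I_{12}$ vanish, and the third bound equals the fourth. This proves (13).

We may also assume that all three rates are positive. To see this, use with probability $\theta$ a uniform $X$, $W=X$, and constant $U,V$, and record this choice in $W$. Each bound $b$ in (13) becomes at least $(1-\theta)b+\theta c_0$. Thus $(1-\theta)R+\frac{\theta c_0}3(1,1,1)$ satisfies (13), and this triple tends to $R$ as $\theta\to0$.

*Encoding.* Use three streams with

$$U_0=W,\qquad U_1=(W,U),\qquad U_2=(W,V).$$

Consider a virtual BC with input $(X,W)$ and four receivers. Two of them observe $Y_1$ and $Y_2$ and want stream 0. The other two observe $(Y_k,W)$ and want stream $k$, for $k=1,2$.

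The information terms in (1) are $I_0$, $\mathbb H(W)+I_1$, and $\mathbb H(W)+I_2$. Moreover,

$$\Gamma(\{0,k\})=\mathbb H(W),\quad\Gamma(\{1,2\})=\mathbb H(W)+I_{12},\quad\Gamma(\{0,1,2\})=2\mathbb H(W)+I_{12}.$$

The sets $\mathcal S$ that contain 0 give exactly (13). The other sets give $R_k\le\mathbb H(W)+I_k$ and $R_1+R_2\le\mathbb H(W)+I_1+I_2-I_{12}$. These follow from (13) because $I_0\le\mathbb H(W)$. Theorem 1 thus provides codes for the virtual BC with rates $R_k-\delta$ and error probabilities at most $\delta/3$.

*Decoding.* A block of stream $k\in\{1,2\}$ overlaps at most two blocks of stream 0. Receiver $k$ decodes their codewords from $Y_k$. If it succeeds, it knows the $W$-symbols on its own block and runs the decoder of the virtual receiver $(Y_k,W)$. For $j\ge4$, a union bound gives error probability at most $\delta$. ∎

Where a private stream precedes stream 0, its codeword fixes the $W$-symbols. Encoder 0 must then find a word in its bin that agrees with them. This search takes over the role of rate-splitting.

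## IV. TSA Encoding for Gaussian Vector Channels

Consider $K$ private messages and the real channels

$$Y_k=\mathbf H_kX+Z_k,\qquad Z_k\sim\mathcal N(0,\mathbf I),$$

with average power at most $\mathsf P>0$. By [20] and [21], the capacity region $\mathcal C$ is the compact convex set of all $R\ge0$ for which there are $\mathbf Q_k\succeq0$ with $\sum_k\operatorname{tr}\mathbf Q_k\le\mathsf P$ and

$$R(\mathcal S)\le\tfrac12\log\det\Big(\mathbf I+\sum_{k\in\mathcal S}\mathbf H_k^T\mathbf Q_k\mathbf H_k\Big),\qquad\mathcal S\subseteq[K].\tag{14}$$

The duality in [21] maps each corner point of (14) to its own dirty-paper precoder. Corollary 1 needs one distribution that serves an entire face. We construct it by transposing the uplink filters with a common scale factor, as in mean-square-error duality [22].

**Theorem 3.** *Consider a Gaussian vector BC with private messages and total power $\mathsf P$.*

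*(a) Suppose $R$ maximizes $\sum_k\mu_kR_k$ over $\mathcal C$, where all $\mu_k>0$. Then $R$ satisfies (1) for a zero-mean Gaussian vector $\underline U$ with nonsingular covariance and an input $X=\mathbf G\underline U$ with $\mathbb E\|X\|^2\le\mathsf P$.*

*(b) Every point of $\mathcal C$ is TSA-achievable with expected energy at most $n\mathsf P$ per block. Each code uses one linear precoder acting on finite constellations.*

*Proof. Discretization.* Take any nonsingular Gaussian $\underline U$ and $X=\mathbf G\underline U$ with $\mathbb E\|X\|^2\le\mathsf P$. Quantize each coordinate to finitely many values so that $\hat{\underline U}\to\underline U$ in mean square. Put $\hat X=\theta\mathbf G\hat{\underline U}$, with $\theta\to1$ chosen so that $\mathbb E\|\hat X\|^2<\mathsf P$.

Quantization does not increase $\Gamma(\mathcal S)$, by data processing. Mutual information is lower semicontinuous under convergence in distribution, so

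$$\liminf\mathbb I(\hat U_k;\mathbf H_k\hat X+Z_k)\ge\mathbb I(U_k;Y_k).$$

A sufficiently fine finite quantization of the outputs loses arbitrarily little. Hence any $R\ge0$ that satisfies (1) on the subsets of its support is TSA-achievable by Corollary 1, and (9) gives the energy constraint. By Marton's coding theorem, such a tuple also belongs to $\mathcal C$. In particular, $\mathcal C$ contains the positive part of the corner point (3), written with differential entropies.

*The optimal face.* Let $R$ be as in (a), and take $\mathbf Q_k$ from (14). A receiver with $\mathbf Q_k^{1/2}\mathbf H_k=0$ has $R_k=0$. Give it an auxiliary independent of everything else and disregard it below.

Sort the other receivers by decreasing weight. Collect equal weights into groups $\mathcal G_1,\dots,\mathcal G_L$ with weights $\nu_1>\dots>\nu_L>\nu_{L+1}=0$. Let $\mathbf A_l$ stack the matrices $\mathbf Q_k^{1/2}\mathbf H_k$, $k\in\mathcal G_l$, and define

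$$\mathbf N_l=\mathbf I+\sum_{i<l}\mathbf A_i^T\mathbf A_i,\qquad\mathbf J_l=\mathbf I+\mathbf A_l\mathbf N_l^{-1}\mathbf A_l^T,\qquad\mathsf P_l=\sum_{k\in\mathcal G_l}\operatorname{tr}\mathbf Q_k.$$

We have

$$\sum_k\mu_kR_k=\sum_l(\nu_l-\nu_{l+1})\,R(\mathcal G_1\cup\dots\cup\mathcal G_l).$$

One corner point of (14) meets the bounds for all sets $\mathcal G_1\cup\dots\cup\mathcal G_l$ with equality. Since $R$ is optimal, it does so too. Subtract the equality for $\mathcal G_1\cup\dots\cup\mathcal G_{l-1}$ from (14) and use $\det(\mathbf I+\mathbf A\mathbf B)=\det(\mathbf I+\mathbf B\mathbf A)$. This gives

$$R(\mathcal S)\le\tfrac12\log\det\mathbf J_l[\mathcal S],\qquad\mathcal S\subseteq\mathcal G_l,\tag{15}$$

with equality for $\mathcal S=\mathcal G_l$. Here $\mathbf J_l[\mathcal S]$ is the principal submatrix that belongs to the receivers in $\mathcal S$.

*Construction.* Let $T_l\sim\mathcal N(0,\mathbf J_l)$ be independent, and set

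$$X_l=b_l\mathbf N_l^{-1}\mathbf A_l^T\mathbf J_l^{-1}T_l,\qquad X=\sum_lX_l,\qquad U_{\mathcal G_l}=T_l+\frac1{b_l}\mathbf A_l\sum_{i<l}X_i.$$

The vector $U_k$ has the same dimension $p_k$ as $Y_k$. Write $\boldsymbol\Sigma_l$ for the covariance of $X_l$. Choose $b_L,\dots,b_1>0$, in this order, so that

$$b_l^2\operatorname{tr}(\mathbf I-\mathbf J_l^{-1})=\mathsf P_l+\sum_{i>l}\operatorname{tr}(\mathbf A_l^T\mathbf A_l\boldsymbol\Sigma_i).\tag{16}$$

This is possible because $\mathbf A_l\ne0$. The map from $(T_l)$ to $(U_{\mathcal G_l})$ is block triangular with identity diagonal. Thus $\underline U$ is nonsingular, $X$ is linear in $\underline U$, and $U_{\mathcal G_l}$ has conditional covariance $\mathbf J_l$ given the earlier groups.

The left side of (16) equals $\operatorname{tr}(\mathbf N_l\boldsymbol\Sigma_l)$. When we sum (16) over $l$, the cross terms on the two sides cancel. We obtain

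$$\mathbb E\|X\|^2=\sum_l\operatorname{tr}\boldsymbol\Sigma_l=\sum_l\mathsf P_l\le\mathsf P.$$

*Analysis.* For $k\in\mathcal G_l$, let $\mathbf E_k$ be the covariance of the error $U_k-b_l^{-1}\mathbf Q_k^{1/2}Y_k$. Since $\mathbf A_lX_l=b_l(\mathbf I-\mathbf J_l^{-1})T_l$, the stacked errors of group $l$ are

$$\mathbf J_l^{-1}T_l-\frac1{b_l}\Big(\mathbf A_l\sum_{i>l}X_i+\big(\mathbf Q_k^{1/2}Z_k\big)_{k\in\mathcal G_l}\Big).$$

The terms are independent, so $\mathbf E_k\succ0$, and (16) gives

$$\sum_{k\in\mathcal G_l}\operatorname{tr}\mathbf E_k=\operatorname{tr}\mathbf J_l^{-1}+\operatorname{tr}(\mathbf I-\mathbf J_l^{-1})=\sum_{k\in\mathcal G_l}p_k.\tag{17}$$

Define $\eta_k=\frac{p_k}2\log(2\pi e)-h(U_k|Y_k)$. The Gaussian entropy bound and $\log x\le x-1$ give

$$\eta_k\ge-\tfrac12\log\det\mathbf E_k\ge\tfrac12(p_k-\operatorname{tr}\mathbf E_k).\tag{18}$$

The second inequality is strict unless $\mathbf E_k=\mathbf I$. By (17), the sum of the $\eta_k$ over each group is nonnegative.

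The corner point (3) satisfies

$$R^{\mathrm{GP}}(\mathcal G_l)=\tfrac12\log\det\mathbf J_l+\sum_{k\in\mathcal G_l}\eta_k=R(\mathcal G_l)+\sum_{k\in\mathcal G_l}\eta_k.$$

Its positive part lies in $\mathcal C$, so the optimality of $R$ yields $\sum_l\nu_l\sum_{k\in\mathcal G_l}\eta_k\le0$. Every group sum is therefore zero. By (17), both inequalities in (18) are then equalities for all $k$. It follows that $\mathbf E_k=\mathbf I$ and $\eta_k=0$.

Now take any $\mathcal S$. Expand $h(U_{\mathcal S})$ group by group, and condition each term on all earlier groups. Using $\eta_k=0$ and (15), we get

$$h(U_{\mathcal S})-\sum_{k\in\mathcal S}h(U_k|Y_k)\ge\sum_l\tfrac12\log\det\mathbf J_l[\mathcal S\cap\mathcal G_l]\ge R(\mathcal S).$$

This is (1), which proves (a).

For (b), take $R\in\mathcal C$ and $\delta>0$. Let $R'$ maximize

$$\min_k(R_k'-R_k)+\delta\sum_kR_k'$$

over $\mathcal C$. By the minimax theorem, $R'$ maximizes $\sum_k(\lambda_k+\delta)R'_k$ for some probability vector $\lambda$. So $R'$ is TSA-achievable by (a) and the discretization step. Comparing with the feasible point $R$ gives $R_k'\ge R_k-\delta\sum_iR_i'$ for all $k$. Since $\mathcal C$ is bounded, letting $\delta\to0$ proves (b). ∎

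## V. TSA Encoding with Polar Codes

### A. Polar Codes

We return to discrete BCs with private messages, and embed the auxiliary alphabets in a prime field $\mathbb F_q$. For $n$ a power of two, the polar transform is $\bar u^n=u^n\mathbf F_n$, where

$$\mathbf F_n=\begin{bmatrix}1&0\\1&1\end{bmatrix}^{\otimes\log_2n}.$$

Let $\delta_n=2^{-n^{\beta'}}$ with $0<\beta'<1/2$. We use the source polarization theorem [23], [24], [25]. For i.i.d. pairs $(T_t,S_t)$ with $T_t\in\mathbb F_q$, it states that the number of indices $i$ with $\mathbb H(\bar T_i|\bar T^{i-1},S^n)\ge\tau$ is $n\mathbb H(T|S)/\log q+o(n)$, both for $\tau=\delta_n$ and for $\tau=\log q-\delta_n$.

### B. Polarization without an Interleaver

Suppose the symbols $\underline U_t$ are i.i.d. Let $\bar U_k^n$ be the transform of a block of stream $k$, and let $S^n$ be the state of that block. Define

$$\begin{aligned}\mathcal H_k&=\{i:\mathbb H(\bar U_{k,i}|\bar U_k^{i-1},S^n)\ge\log q-\delta_n\},\\ \mathcal H_k'&=\{i:\mathbb H(\bar U_{k,i}|\bar U_k^{i-1},Y_k^n)\ge\delta_n\}.\end{aligned}$$

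The polarization theorem gives $|\mathcal H_k'|\log q=n\mathbb H(U_k|Y_k)+o(n)$. It does not apply directly to $\mathcal H_k$, because the state is not stationary. This is why [1] uses an interleaver. We instead view the first stages of the transform as a kernel acting on parallel sources, as in compound polar codes [26].

**Lemma 2.** *Uniformly over the shifts, $|\mathcal H_k|\log q\ge D_k(d)-o(n)$.*

*Proof.* Fix a power of two $g$, and cut the block into $g$ intervals of length $n/g$. The set $\mathcal A_k(t)$ is constant on all but at most $K$ intervals. On the exceptional intervals, enlarge it to $[K]\setminus\{k\}$. This can only shrink $\mathcal H_k$, and it lowers $D_k$ by at most $(Kn/g)\log q$.

Write the intervals as the rows of a $g\times(n/g)$ matrix $\mathbf U$. The columns, together with their states, are now i.i.d. Since $\mathbf F_n=\mathbf F_g\otimes\mathbf F_{n/g}$, the transformed block is $\mathbf T\mathbf F_{n/g}$ read row by row, where $\mathbf T=\mathbf F_g^T\mathbf U$.

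Let $(T_1,\dots,T_g)$ be a column of $\mathbf T$, and let $S$ be its state. Conditioning on earlier rows of the transformed block is the same as conditioning on earlier rows of $\mathbf T$. The polarization theorem therefore applies to row $a$, with source $T_a$ and side information $(T^{a-1},S)$. We apply it with an exponent between $\beta'$ and $1/2$ to account for the shorter length. Summing over the rows gives

$$|\mathcal H_k|\log q\ge\frac ng\sum_{a=1}^g\mathbb H(T_a|T^{a-1},S)-o(n)\ge D_k(d)-\frac{Kn}g\log q-o(n).$$

The last step uses the chain rule and the invertibility of $\mathbf F_g$. For fixed $g$ there are finitely many state patterns, so the $o(n)$ term is uniform in $d$. Now let $g\to\infty$. ∎

**Theorem 4.** *Consider a discrete memoryless BC with $K$ private messages and a tuple $R$ in (1) with positive entries. Let $\delta>0$ and $0<\beta<1/2$. There is a number $B$ such that, for all large powers of two $n$, $B$ rounds of time-shifted polar encoding without interleavers, followed by $O(n)$ closing channel uses, achieve rates at least $R_k-\delta$ with total error probability at most $2^{-n^\beta}$. The scheme uses shared randomness, chaining, and backward decoding. Encoding and decoding take $O(n\log n)$ operations per block.*

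*Proof.* Take $\beta<\beta'<1/2$. By (1), Lemma 1 applies with $a_k=n(R_k+\mathbb H(U_k|Y_k))-\Delta$. Lemma 2 then gives

$$(|\mathcal H_k|-|\mathcal H_k'|)\log q\ge nR_k-o(n).$$

The rest combines the randomized encoder of [23] with chaining as in [13].

*Encoding.* Draw the filler symbols independently over time from the appropriate marginals of $P_{\underline U}$. In block $(j,k)$, $0\le j<B$, the positions $\mathcal H_k$ carry $|\mathcal H_k|-|\mathcal H_k'|$ message symbols and the symbols at the positions $\mathcal H_k'$ of the transformed block $(j-1,k)$. For $j=0$, the latter are replaced by zeros. Add a fresh uniform dither, known to receiver $k$, to all positions in $\mathcal H_k$. Draw every other position successively from $P_{\bar U_{k,i}|\bar U_k^{i-1},S^n}$.

After round $B-1$, complete the array on the times $0\le t<(B+K-1)n$ symbol by symbol, using the conditional distributions of $P_{\underline U}$. Distributions conditioned on null events are chosen arbitrarily.

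Finally, send the symbols at the positions $\mathcal H_k'$ of the last block to each receiver in turn. Since $R_k>0$, receiver $k$ can statistically distinguish two input letters. A binary polar code on these letters needs $O(n)$ channel uses and has error probability $O(\delta_n)$ [27].

*Decoding.* Receiver $k$ starts with its last block. Given the symbols at $\mathcal H_k'$, it recovers the block by successive cancellation. This reveals the message and the symbols at $\mathcal H_k'$ of the preceding block.

*Analysis.* Because of the dither, the symbols at $\mathcal H_k$ are uniform and independent of all earlier symbols. By the chain rule, the divergence of the i.i.d. array distribution from the encoder's array distribution is at most $KBn\delta_n$. By Pinsker's inequality, their total variation distance is at most $\sqrt{KBn\delta_n}$.

Under the i.i.d. distribution, a maximum a posteriori decision for $i\notin\mathcal H_k'$, given the correct earlier symbols, errs with probability at most $\mathbb H(\bar U_{k,i}|\bar U_k^{i-1},Y_k^n)<\delta_n$. The event that some such decision errs depends only on the array and the outputs. The total error probability is thus at most

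$$KBn\delta_n+\sqrt{KBn\delta_n}+O(\delta_n)\le2^{-n^\beta}$$

for large $n$. The transmission takes $Bn+O(n)$ channel uses, with a constant independent of $B$, so a large $B$ gives the stated rates. Each block needs one successive cancellation pass at the encoder and one at the decoder. ∎

## VI. Conclusions

Separating the encoding order from the blocks' starting times lets TSA encoding achieve Marton's private-message region for any number of receivers. With fixed codebooks, the back-off is at most a dispersion term plus $O(\log n)$ nats per block. The same codes achieve Marton's full two-receiver region without rate-splitting, and the private-message capacity region of Gaussian vector BCs under a total power constraint without time-sharing.

The shifts can be as large as $K-1$ blocks, and we have not proved a second-order converse. It also remains to obtain a second-order version of Theorem 3 and to remove backward decoding from Theorem 4.
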